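# Stackelberg and Nash Equilibrium Computation Beyond Canonical Duality in Non-Convex Leader-Follower Network Aggregative Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies Stackelberg equilibrium (SE) and Nash equilibrium (NE) computation in network aggregative games with quadratic followers and one leader, whose cost is a smooth convex function of quadratic measures. Guarantees based on canonical duality need the Hessian of the total complementary function to be positive definite at the equilibrium. We replace this by $\lambda_1+\lambda_{r+1}>\chi$, where $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of that Hessian, $\chi=0$ for the SE, and $\chi$ is an explicit coupling constant for the NE. Up to $r$ eigenvalues may thus be negative, in directions unknown to the algorithm. For fixed $r$ and given spectral margins, a deterministic algorithm finds an $\varepsilon$-optimal Stackelberg strategy against unconstrained followers by solving $O(\varepsilon^{-r/2})$ convex programs. For diagonally dominant followers, it returns $O(h^{-r})$ strategies, one of which is within $h$ of the leader's NE strategy. It selects an $\varepsilon$-NE from this list if the leader's best responses also satisfy the spectral condition uniformly. For $r=0$ no list is needed and convergence is geometric. In the first-order oracle model, the exponent $r/2$ is optimal and the threshold is sharp for $\chi=0$: beyond it, one negative eigenvalue can force exponentially many queries.**

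***Index Terms*—Non-convex, leader-follower game, Stackelberg equilibrium, Nash equilibrium, canonical duality, oracle complexity.**

## I. Introduction

Hierarchical multi-agent systems are often modeled by one leader facing a network of followers, who influence the other players through weighted averages of their strategies. When the leader anticipates the followers and commits first, the relevant solution is the SE. When it cannot, the relevant solution is the NE. For convex costs, gradient play is well understood. Shokri and Kebriaei [2] treat a leader that updates intermittently. Wang et al. [3] prove convergence of asynchronous play for strongly convex costs under a quasidominance condition that does not involve the update intervals.

For a non-convex leader, first-order conditions no longer identify an equilibrium. Li, Chen, Gan, Gu and Lü [1] apply canonical duality [4] to costs $\Phi(\Lambda(y,\sigma))$ with $\Phi$ convex and $\Lambda$ quadratic. Their algorithms confine the dual variable to a set on which the Hessian $G$ of the total complementary function is positive definite. The limit is an SE [1, Theorem 2] or an NE [1, Theorem 4] if it passes a stationarity test. The NE theorem also assumes

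$$C_i'>\kappa\bar L,\qquad \min(C_2,C)>\kappa\bar T\bar L, \tag{1}$$

where $C_i',C_2,C$ are strong convexity parameters, $\bar L$ is a Lipschitz constant, $\kappa$ bounds the step-size ratios, and $\bar T$ bounds the leader's update intervals. Chen et al. [5] obtain rates for several non-convex players under the same definiteness requirement. None of these guarantees covers an equilibrium at which $G$ has a negative eigenvalue.

In optimization, a few negative eigenvalues can be handled when their eigenspace is known. Vavasis [6] approximates a quadratic program with $r$ negative eigenvalues by a number of convex programs that grows like $\varepsilon^{-r/2}$. Recent bounds in terms of the spectrum of a fixed matrix appear in [7], [8]. In the present games, the relevant matrix $G^\diamond$ depends on the unknown equilibrium, and elsewhere all eigenvalues of $G$ may be negative.

We work under the condition

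$$\lambda_1(G^\diamond)+\lambda_{r+1}(G^\diamond)>\chi , \tag{2}$$

whose margins are inputs to the algorithms. The contributions are as follows.

- For unconstrained followers, as in [1], condition (2) with $\chi=0$ gives an $\varepsilon$-optimal Stackelberg strategy after $O(\varepsilon^{-r/2})$ convex programs (Theorem 2). The count has no explicit dependence on any dimension. The equilibria covered by [1, Theorem 2] form the case $r=0$.
- For diagonally dominant followers and $r=0$, we obtain geometric convergence to the NE under a condition free of $\kappa$ and $\bar T$ (Theorem 3). For $r\ge1$, we locate the NE within a list of $O(h^{-r})$ points, or $O(h^{-r-n})$ points for arbitrary coupling through an $n$-dimensional aggregate. Selecting from the list uses a further assumption on the leader's best responses (Theorem 4).
- For $\chi=0$, neither the threshold in (2) nor the exponent $r/2$ can be improved in the first-order oracle model (Theorem 5).

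Several tools are borrowed. The lifting is Shor's [9], branching along eigenvectors of the lifting error appears in [10], and the grid follows [6]. The count of corrections is a perceptron argument [11], the asynchronous analysis follows [12], and the lower bounds hide a well as in [13]. To our knowledge, condition (2), its use to search an unknown eigenspace, and its sharpness are new.

Section II collects preliminaries and Section III states the problem. Sections IV and V treat the SE and the NE. Section VI proves the lower bounds, and Section VII concludes.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. Eigenvalues of a symmetric matrix are ordered as $\lambda_1\le\lambda_2\le\cdots$. The coordinate vectors are $e_i$, the projection onto $\Omega$ is $P_\Omega$, and $a_+=\max(a,0)$. For a stacked vector, $\|\boldsymbol x\|_{\max}=\max_i\|x_i\|$.

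### B. Convex Analysis

A function $f$ is $\beta$-smooth if its gradient is $\beta$-Lipschitz. On a closed convex set $\Omega$ containing $c$, the point $c^+=P_\Omega(c-\nabla f(c)/\beta)$ minimizes $f(c)+\nabla f(c)^T(y-c)+\frac\beta2\|y-c\|^2$. This model lies between $f(y)$ and $f(y)+\beta\|y-c\|^2$. Hence, even for non-convex $f$,

$$f(c^+)\le f(y)+\beta\|y-c\|^2\qquad\text{for all }y\in\Omega. \tag{3}$$

**Lemma 1:** Let $\mathcal K$ be a convex set of pairs $z=(y,Y)$ whose $y$-components have diameter at most $D$. Let $\Theta(z)-\frac k2\|y\|^2$ be convex on $\mathcal K$, with $k>0$. If $\hat z\in\mathcal K$ minimizes $\Theta$ up to an error $\iota\in[0,kD^2/2]$, then

$$\Theta(\hat z)+\tfrac k2\|\hat y-y\|^2\le\Theta(z)+D\sqrt{2k\iota}\qquad\text{for all }z\in\mathcal K.$$

*Proof:* For $0<s\le1$, comparison with $(1-s)\hat z+sz$ gives

$$\Theta(\hat z)-\iota\le(1-s)\Theta(\hat z)+s\Theta(z)-\tfrac k2s(1-s)\|\hat y-y\|^2.$$

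The claim therefore holds with error $\iota/s+ksD^2/2$. Take $s=\sqrt{2\iota/(kD^2)}$, or let $s\to0$ if $\iota=0$. □

### C. Canonical Duality Theory

Let $\Phi:\mathbb R^p\to\mathbb R$ be convex and $\frac1C$-smooth. Let each component of $\Lambda(y,\sigma)\in\mathbb R^p$ be a polynomial of degree at most two. The total complementary function $\eta^T\Lambda(y,\sigma)-\Phi^*(\eta)$, where $\Phi^*$ is the conjugate of $\Phi$, has the $y$-Hessian

$$G(\eta)=\sum_{j=1}^p\eta_jA_j,\qquad A_j=\nabla_y^2\Lambda_j. \tag{4}$$

The canonical dual variable at $(y,\sigma)$ is $\eta=\nabla\Phi(\Lambda(y,\sigma))$. Canonical duality certifies that a stationary point is a global minimizer when $G(\eta)\succeq0$ there [4].

## III. Problem Formulation

### A. System Model

The model is that of [1]. Follower $i\in\{1,\dots,N\}$ chooses $x_i$ in a nonempty closed convex set $\Omega_i\subset\mathbb R^n$ to minimize

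$$J_i^F=\tfrac12x_i^TQ_ix_i+(\sigma_i(\boldsymbol x)+P_{0i}y)^Tx_i,\qquad \sigma_i(\boldsymbol x)=\sum_ja_{ij}x_j. \tag{5}$$

Here $Q_i\succ0$, and $\mathcal A=[a_{ij}]$ is row-stochastic with zero diagonal. The leader chooses $y$ in a compact convex set $\Omega_y\subset\mathbb R^m$ of diameter at most $D$ to minimize

$$J^L(y,\sigma_0(\boldsymbol x))=\Phi(\Lambda(y,\sigma_0(\boldsymbol x))),\qquad \sigma_0(\boldsymbol x)=\sum_ia_{0i}x_i. \tag{6}$$

The weights $a_{0i}$ are nonnegative and sum to one, and $\Phi,\Lambda$ are as in Section II-C.

### B. Stackelberg Equilibrium

As in [1], the SE problem has $\Omega_i=\mathbb R^n$ and an invertible matrix $Q=\operatorname{diag}(Q_1,\dots,Q_N)+\mathcal A\otimes I_n$. The followers respond with $BR(y)=-Q^{-1}Py$, where $P=\operatorname{col}\{P_{01},\dots,P_{0N}\}$.

**Definition 1:** Let $f(y)=J^L(y,\sigma_0(BR(y)))$. The pair $(BR(y),y)$ is an $\varepsilon$-SE if $f(y)\le\min_{\Omega_y}f+\varepsilon$, and an SE if $\varepsilon=0$.

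In the SE problem, $\Lambda$ denotes the quadratic map $y\mapsto\Lambda(y,\sigma_0(BR(y)))$. It has no $\sigma$-argument, and $G$ is formed from it.

### C. Nash Equilibrium

In the NE problem, the sets $\Omega_i$ are compact with diameters at most $D_x$. Let $\Omega_\sigma$ be the range of $\sigma_0$.

**Assumption 1:** $c_F=\min_i\lambda_1(Q_i)>1$.

The followers then have a unique equilibrium $BR(y)$ for each $y$ (Lemma 3). Put $s(y)=\sigma_0(BR(y))$, and fix a positive number $\ell\ge\max_i\|P_{0i}\|/(c_F-1)$.

**Definition 2:** Let $\Gamma(y,\sigma)=J^L(y,\sigma)-\min_{v\in\Omega_y}J^L(v,\sigma)$. The pair $(BR(y),y)$ is an $\varepsilon$-NE if $\Gamma(y,s(y))\le\varepsilon$, and an NE if $\varepsilon=0$.

For an equilibrium of either kind, with leader strategy $y^\diamond$ and aggregate $\sigma^\diamond$, write

$$\xi^\diamond=\Lambda(y^\diamond,\sigma^\diamond),\qquad \eta^\diamond=\nabla\Phi(\xi^\diamond),\qquad G^\diamond=G(\eta^\diamond).$$

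Put $g(\sigma)=\nabla_y(\eta^{\diamond T}\Lambda)(y^\diamond,\sigma)$. Optimality of $y^\diamond$ gives $g(\sigma^\diamond)^T(y-y^\diamond)\ge0$ on $\Omega_y$. Let $L_0$ and $L_1$ be Lipschitz constants of $g$ and $\Lambda(y^\diamond,\cdot)$ on $\Omega_\sigma$, and set

$$\chi=2L_0\ell+L_1^2\ell^2/C. \tag{7}$$

In the SE problem, $L_0=L_1=\chi=0$.

**Assumption 2:** For given $r\in\{0,\dots,m-1\}$ and $0<\gamma\le k$,

$$\lambda_{r+1}(G^\diamond)\ge k+\gamma,\qquad \lambda_1(G^\diamond)\ge\chi+\gamma-k. \tag{8}$$

*Remark 1:* Such $k$ and $\gamma$ exist exactly when (2) holds. Adding the inequalities in (8) gives (2). Conversely, take $\gamma=(\lambda_1+\lambda_{r+1}-\chi)/4$ and $k=\lambda_{r+1}-\gamma$.

*Example 1:* Let all strategy sets contain the origin, let $\Phi=\frac12\|\cdot\|^2$, and let

$$J^L=\tfrac12\|y-E\sigma\|^2+\tfrac12\big(1+\tfrac12y^TBy\big)^2+\tfrac12\sum_j(y^TB_jy+b_j^Ty)^2.$$

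The symmetric matrix $B$ has eigenvalues $-1,2,\dots,2$, and the $B_j,b_j$ are arbitrary. Since $J^L(y,0)\ge\frac12=J^L(0,0)$, the origin is an NE. There $G^\diamond=B$ is indefinite, so the guarantees of [1], [5] do not cover it. Condition (2) holds with $r=1$ whenever $\ell\|E\|<1$.

## IV. Stackelberg Equilibrium Computation

We use one convex program for both equilibria. Its argument $\sigma$ plays no role in the SE problem.

Fix $y_0\in\Omega_y$, and let $\mathcal B(\Sigma)\in\mathbb R^p$ have entries $\frac12\langle A_j,\Sigma\rangle$. For $X\in\mathbb R^{m\times r}$ and $b\in\mathbb R^r$, consider

$$
\begin{aligned}
\min_{y,\Sigma}\quad&\Phi\big(\Lambda(y,\sigma)+\mathcal B(\Sigma)\big)-\tfrac k2\operatorname{tr}\Sigma+2k\big[\operatorname{tr}(X^T\Sigma X)+\|X^Ty-b\|^2\big]\\
\text{s.t.}\quad&y\in\Omega_y,\quad\Sigma\succeq0,\quad\operatorname{tr}\Sigma+\|y-y_0\|^2\le D^2.
\end{aligned}\tag{9}
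$$

For $r=0$ the bracket is absent. In the variables $y$ and $Y=\Sigma+yy^T$, the feasible set is compact and convex. The argument of $\Phi$ and the bracket are affine in these variables. The objective is therefore a convex function plus $\frac k2\|y\|^2$.

Let the columns of $Z\in\mathbb R^{m\times r}$ be orthonormal eigenvectors for the $r$ smallest eigenvalues of $G^\diamond$, and write $W=Z-X$. These two matrices are used only in the analysis.

**Lemma 2:** Let Assumption 2 hold, and let $\sigma\in\Omega_\sigma$ satisfy $\|\sigma-\sigma^\diamond\|\le\ell\rho$. Every solution $(y,\Sigma)$ of (9) satisfies

$$\gamma\big(\operatorname{tr}\Sigma+\|d\|^2\big)\le4k\big[\operatorname{tr}(W^T\Sigma W)+\|X^Ty^\diamond-b\|^2\big]+\chi'\big(\rho^2-\|d\|^2\big), \tag{10}$$

where $d=y-y^\diamond$ and $\chi'=\chi-L_0\ell\in[0,\chi]$. In the SE problem the last term is absent.

*Proof:* Convexity and smoothness of $\Phi$ give

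$$
\begin{aligned}
\Phi(\Lambda(y,\sigma)+\mathcal B(\Sigma))&\ge\Phi(\xi^\diamond)+\eta^{\diamond T}(\Lambda(y,\sigma)-\xi^\diamond)+\tfrac12\langle G^\diamond,\Sigma\rangle,\\
\Phi(\Lambda(y^\diamond,\sigma))&\le\Phi(\xi^\diamond)+\eta^{\diamond T}(\Lambda(y^\diamond,\sigma)-\xi^\diamond)+\tfrac{1}{2C}L_1^2\ell^2\rho^2.
\end{aligned}
$$

Since $\Lambda$ is quadratic and $g(\sigma^\diamond)^Td\ge0$,

$$\eta^{\diamond T}\big(\Lambda(y,\sigma)-\Lambda(y^\diamond,\sigma)\big)=g(\sigma)^Td+\tfrac12d^TG^\diamond d\ge\tfrac12d^TG^\diamond d-L_0\ell\rho\|d\|.$$

Apply Lemma 1 with the feasible point $(y^\diamond,\Sigma=0)$, insert these estimates, and drop the nonnegative term $2k\|X^Ty-b\|^2$. After multiplying by two,

$$
\begin{aligned}
&\langle G^\diamond-kI+4kXX^T,\Sigma\rangle+d^T(G^\diamond+kI)d\\
&\qquad\le4k\|X^Ty^\diamond-b\|^2+2L_0\ell\rho\|d\|+L_1^2\ell^2\rho^2/C.
\end{aligned}
$$

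By (8), $G^\diamond+kI\succeq(\chi+\gamma)I$ and $G^\diamond-kI\succeq\gamma I-2kZZ^T$. Also $ZZ^T\preceq2XX^T+2WW^T$, so

$$G^\diamond-kI+4kXX^T\succeq\gamma I-4kWW^T.$$

The inequality $2\rho\|d\|\le\rho^2+\|d\|^2$ now gives (10). □

*Remark 2:* The term $-\frac k2\operatorname{tr}\Sigma$ subtracts $k$ from the curvature acting on $\Sigma$ and adds $k$ to the curvature acting on $d$. This is why (2) involves a sum of two eigenvalues. When $b$ is accurate, (10) leaves two possibilities: $y$ is near $y^\diamond$, or a leading eigenvector of $\Sigma$ exposes an error in $X$.

The algorithm explores both possibilities in a tree. In a node $(X,b,c,R,j)$, the matrix $X$ estimates $Z$, the vector $b$ estimates $X^Ty^\diamond$, and $c$ estimates $y^\diamond$ to within $R$. The integer $j$ counts corrections of $X$.

**Algorithm 1**

*Input:* $r\ge1$, $k$, $\gamma$, and $h\in(0,D]$. Set $q=\lceil16rk/\gamma\rceil$.

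*Initialize:* the root $(0,0,y_0,D,0)$ and the list $\mathcal L=\{y_0\}$.

*For each node* $(X,b,c,R,j)$: if $R\le h$, add $c$ to $\mathcal L$. Otherwise:

1. *Evaluate.* Solve (9) to obtain $(\bar y,\bar\Sigma)$.
2. *Refine.* If $\operatorname{tr}\bar\Sigma\le R^2/q$, create the children
$$\big(X,\ b+\tfrac R{2q}\omega,\ \bar y,\ R/2,\ j\big),\qquad\omega\in\{-1,1\}^r.$$
3. *Correct.* If $\operatorname{tr}\bar\Sigma>R^2/q$ and $j<rq$, take an orthonormal eigenbasis $w_1,\dots,w_m$ of $\bar\Sigma$ with nonincreasing eigenvalues. Create the children
$$\big(X+q^{-1/2}we_i^T,\ \ b+(q^{-1/2}w^Tc+2lR/q)e_i,\ \ c,\ R,\ j+1\big)$$
for all $w\in\{\pm w_1,\dots,\pm w_{\min(q,m)}\}$, all $i\le r$, and all integers $|l|\le\sqrt q$.

*Output:* $\mathcal L$.

The next theorem allows any evaluation rule, so that it also applies in Section V.

**Theorem 1:** Algorithm 1 creates at most $2q^{3rq}(2D/h)^r$ nodes. Suppose that evaluations return $\bar y\in\Omega_y$ and $\bar\Sigma\succeq0$, and that whenever $\|c-y^\diamond\|\le R$,

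$$\operatorname{tr}\bar\Sigma+\|\bar y-y^\diamond\|^2\le\frac q{4r}\big[\operatorname{tr}(W^T\bar\Sigma W)+\|X^Ty^\diamond-b\|^2\big]+\frac{R^2}{4q}. \tag{11}$$

Then $\mathcal L$ contains a point within $h$ of $y^\diamond$.

*Proof:* A refinement has $2^r$ children. A correction has at most $6rq^{3/2}\le q^3$ children, because $q\ge16r$. Each path contains at most $\lceil\log_2(D/h)\rceil$ refinements and at most $rq$ corrections. Induction on these two budgets bounds the number of leaves by $(2D/h)^rq^{3rq}$. Every internal node has at least two children, which gives the node count.

Call a node *good* if

$$\|c-y^\diamond\|\le R,\qquad\|X^Ty^\diamond-b\|_\infty\le R/q,\qquad\|W\|_F^2\le r-j/q.$$

The root is good and the tree is finite. It suffices to show that every good node with $R>h$ has a good child. At such a node, (11) gives

$$\operatorname{tr}\bar\Sigma+\|\bar y-y^\diamond\|^2\le\frac q{4r}\operatorname{tr}(W^T\bar\Sigma W)+\frac{R^2}{2q}. \tag{12}$$

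Suppose first that $\operatorname{tr}\bar\Sigma\le R^2/q$. Since $\operatorname{tr}(W^T\bar\Sigma W)\le r\operatorname{tr}\bar\Sigma$,

$$\|\bar y-y^\diamond\|^2\le\Big(\frac q4-1\Big)\frac{R^2}q+\frac{R^2}{2q}\le\frac{R^2}4.$$

Choosing $\omega$ as a sign vector of $X^Ty^\diamond-b$ gives a good child.

Suppose next that $\operatorname{tr}\bar\Sigma>R^2/q$. Let $\pi_1\ge\dots\ge\pi_m$ be the eigenvalues of $\bar\Sigma/\operatorname{tr}\bar\Sigma$. By (12),

$$\sum_{a=1}^m\pi_a\|W^Tw_a\|^2>2r/q.$$

For $a>q$ we have $\pi_a\le1/q$, so those terms sum to at most $\|W\|_F^2/q\le r/q$. Hence $\|W^Tw_a\|^2>r/q$ for some $a\le q$. Thus $w^TWe_i>q^{-1/2}$ for some $i$ and some $w=\pm w_a$. For $X'=X+q^{-1/2}we_i^T$,

$$\|Z-X'\|_F^2=\|W\|_F^2-2q^{-1/2}w^TWe_i+\frac1q<r-\frac{j+1}q.$$

In particular $j<rq$, so the correction is performed. For the child with vector $b'$,

$$X'^Ty^\diamond-b'=X^Ty^\diamond-b+\big(q^{-1/2}w^T(y^\diamond-c)-2lR/q\big)e_i.$$

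Only coordinate $i$ changes. For $l=0$ its absolute value is at most $(1+\sqrt q)R/q$. Some integer $|l|\le1+\sqrt q/2\le\sqrt q$ reduces it to at most $R/q$. That child is good. □

**Theorem 2:** Suppose that an SE satisfies Assumption 2, and let $f$ be $\beta$-smooth on $\Omega_y$.

(1) If $r=0$, the unique solution of (9) is $(y^\diamond,0)$.

(2) If $r\ge1$ and $0<\varepsilon\le\beta D^2$, run Algorithm 1 with $h=\sqrt{\varepsilon/\beta}$. Let $\hat y$ minimize $f$ over the points $P_{\Omega_y}(c-\nabla f(c)/\beta)$, $c\in\mathcal L$. Then $(BR(\hat y),\hat y)$ is an $\varepsilon$-SE, and the number of convex programs solved is at most

$$2q^{3rq}\big(4\beta D^2/\varepsilon\big)^{r/2}.$$

*Proof:* For $r=0$ the right side of (10) is zero. For $r\ge1$, (10) implies (11) because $4k/\gamma\le q/(4r)$. Theorem 1 and (3) give $f(\hat y)\le f(y^\diamond)+\beta h^2$. □

*Remark 3:* For $r\ge1$, exact solutions of (9) are unnecessary. By Lemma 1, a feasible point with objective error at most $\gamma^2h^4/(512kq^2D^2)$ adds at most $R^2/(8q)$ to the bound used for (11). Both here and in Section V there is room for this term. With the feasible set known, the ellipsoid method [13] attains this accuracy with a number of evaluations of $(\Phi,\nabla\Phi)$ that is polynomial in $m$ and logarithmic in the inverse relative accuracy.

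## V. Nash Equilibrium Computation

### A. The Followers' Response

The leader now learns the followers' response only by observing their aggregate. With $0<\alpha\le1/\max_i\|Q_i\|$, the followers iterate

$$x_i^{t+1}=P_{\Omega_i}\big(x_i^t-\alpha(Q_ix_i^t+\sigma_i(\boldsymbol x^t)+P_{0i}y^t)\big). \tag{13}$$

Write this as $\boldsymbol x^{t+1}=\mathcal F(\boldsymbol x^t,y^t)$, and put $\mu=\alpha(c_F-1)\in(0,1)$.

**Lemma 3:** Under Assumption 1,

$$\|\mathcal F(\boldsymbol x,y)-\mathcal F(\boldsymbol x',y')\|_{\max}\le(1-\mu)\|\boldsymbol x-\boldsymbol x'\|_{\max}+\mu\ell\|y-y'\|. \tag{14}$$

Consequently $BR(y)$ exists and is unique, and $s$ is $\ell$-Lipschitz. After $t$ steps with $y$ fixed, the aggregate is within $(1-\mu)^tD_x$ of $s(y)$.

*Proof:* Projections are nonexpansive, $\|I-\alpha Q_i\|\le1-\alpha c_F$, the rows of $\mathcal A$ sum to one, and $\alpha\|P_{0i}\|\le\mu\ell$. This proves (14). The fixed points of $\mathcal F(\cdot,y)$ are exactly the followers' equilibria. The other claims follow from the contraction principle, (14), and $\|\sigma_0(\boldsymbol x)\|\le\|\boldsymbol x\|_{\max}$. □

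### B. Algorithm Design

For $r=0$, the followers run (13) at every step. At its update times, the leader sets $y^{t+1}$ to the $y$-part of a solution of (9) with $\sigma=\sigma_0(\boldsymbol x^t)$. At other times it keeps its strategy.

For $r\ge1$, we average several rounds at each node, so that the last term of (10) telescopes.

**Algorithm 2**

*Input:* that of Algorithm 1, and $\ell,\chi$. Set $K=1+\lceil16q\chi/\gamma\rceil$.

Run Algorithm 1 with the following evaluation. Set $y^0=c$, and for $t=1,\dots,K$:

1. *Followers.* Run (13) with the leader's strategy fixed at $y^{t-1}$, until the aggregate $\sigma^{t-1}$ is within $\ell h^2/(3DK)$ of $s(y^{t-1})$.
2. *Leader.* Solve (9) with $\sigma=\sigma^{t-1}$ to obtain $(y^t,\Sigma^t)$.

The evaluation returns $\bar y=\frac1K\sum_{t=1}^Ky^t$ and $\bar\Sigma=\frac1K\sum_{t=1}^K\Sigma^t$.

By Lemma 3, Step 1 needs a predetermined number of follower steps that is logarithmic in $1/h$. Waiting longer is harmless.

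### C. Convergence Analysis

**Theorem 3:** Let Assumption 1 hold, and let an NE $(\boldsymbol x^\diamond,y^\diamond)$ satisfy Assumption 2 with $r=0$. Suppose the leader updates at least once in every $\bar T$ consecutive steps, for any finite $\bar T$. Then the iteration for $r=0$ converges geometrically to this NE.

*Proof:* Put $u^t=\|\boldsymbol x^t-\boldsymbol x^\diamond\|_{\max}/\ell$, $v^t=\|y^t-y^\diamond\|$, and $\varrho=\sqrt{\chi/(\chi+\gamma)}<1$. By (14), $u^{t+1}\le(1-\mu)u^t+\mu v^t$. At an update time, (10) with $\rho=u^t$ gives $v^{t+1}\le\varrho u^t$.

Fix $\vartheta\in(\varrho,1)$, and set

$$V^t=\max(u^t,v^t/\vartheta),\qquad\nu=\max(1-\mu+\mu\vartheta,\ \varrho/\vartheta)<1.$$

Every step gives $u^{t+1}\le\nu V^t$. Every update gives $v^{t+1}/\vartheta\le\nu V^t$, and $v^t$ is constant between updates. Hence $V^t$ is nonincreasing and $V^{t+\bar T}\le\nu V^t$. □

*Remark 4:* For strategy sets with nonempty interior, Theorem 3 covers every NE delivered by [1, Theorem 4]. The follower constant $L$ in [1, (19)] is at least $\max(1,\|P_{0i}\|)$ for all $i$, and (1) gives $c_F>2L$. So Assumption 1 holds and we may take $\ell<1$. Our $L_0,L_1$ may be taken as those of [1, (20), (21)], for which (1) gives $\min(C_2,C)>2\max(L_0,L_1)$. Therefore

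$$\chi\le2L_0+L_1^2/C<\tfrac54C_2<2\lambda_1(G^\diamond).$$

A leader update here is a convex program, whereas in [1] it is a pair of projections.

If $\Phi$ is given only on a subset of $\mathbb R^p$, use $\max_{\eta\in\mathcal S}\{\eta^T\xi-\Phi^*(\eta)\}$ in (9). Here $\mathcal S\ni\eta^\diamond$ is the dual set of [1], on which $\Phi^*$ is $C$-strongly convex. This function is convex and $\frac1C$-smooth with gradient $\eta^\diamond$ at $\xi^\diamond$, which is all that Lemma 2 needs.

For $r\ge1$, condition (2) does not certify global optimality. To choose among the listed points, we use the following assumption.

**Assumption 3:** There are known $\gamma_0,\bar\lambda>0$ such that, for each $\sigma\in\Omega_\sigma$, the matrix $G$ at some global minimizer of $J^L(\cdot,\sigma)$ satisfies $\lambda_1+\lambda_{r+1}\ge4\gamma_0$ and $\lambda_1\ge-\bar\lambda$.

**Theorem 4:** Let Assumption 1 hold, let $(\boldsymbol x^\diamond,y^\diamond)$ be an NE, and let $1\le r<m$.

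(1) Under Assumption 2, Algorithm 2 solves at most $2Kq^{3rq}(2D/h)^r$ convex programs. Its list has $O(h^{-r})$ points and contains one within $h$ of $y^\diamond$.

(2) If only $\lambda_1(G^\diamond)+\lambda_{r+1}(G^\diamond)>0$, then, given margins for this inequality, such a list is obtained with $O(h^{-r-n})$ points and programs, whatever the strength of the coupling.

(3) If Assumption 3 also holds, an $\varepsilon$-NE is found with $O(\varepsilon^{-3r/2})$ programs in case (1), and with $O(\varepsilon^{-3r/2-n})$ programs in case (2).

The implied constants depend only on $r$, the spectral parameters, the diameters, and the Lipschitz and smoothness constants, and in case (2) also on $n$.

*Proof:* (1) Write $d^t=y^t-y^\diamond$. Lemma 3 gives $\|\sigma^{t-1}-\sigma^\diamond\|\le\ell(\|d^{t-1}\|+h^2/(3DK))$. Since $\|d^{t-1}\|\le D$ and $h\le D$,

$$\|\sigma^{t-1}-\sigma^\diamond\|^2\le\ell^2\big(\|d^{t-1}\|^2+h^2/K\big). \tag{15}$$

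Apply (10) in round $t$ with $\rho^2=\|d^{t-1}\|^2+h^2/K$, and sum over $t$. At an evaluated node with $\|c-y^\diamond\|\le R$, the last terms sum to

$$\chi'\big(\|d^0\|^2-\|d^K\|^2+h^2\big)\le2\chi R^2.$$

Divide by $\gamma K$ and use convexity of $\|\cdot\|^2$. Since $2\chi/(\gamma K)\le1/(8q)$, we obtain (11), and Theorem 1 applies.

(2) The proof of Lemma 2 is valid for any positive number $\ell$, with $\chi$ defined by (7). Choose $\ell'>0$ so small that (2) holds with $\ell'$ in place of $\ell$, and choose $k,\gamma,K$ accordingly. Take a net of $\Omega_\sigma$ of radius $\ell'h/\sqrt K$ with at most $(1+2D_x\sqrt K/(\ell'h))^n$ points. For each net point, run Algorithm 2 with every $\sigma^{t-1}$ set to that point, and merge the lists. The net point nearest to $\sigma^\diamond$ satisfies (15) with $\ell'$, so the proof of (1) applies to its run.

(3) Let $L_J$ be a Lipschitz constant of $J^L$ on $\Omega_y\times\Omega_\sigma$ for the norm $\|y\|+\|\sigma\|$. Then $\Gamma$ is $2L_J$-Lipschitz. For small $\varepsilon$, build the list with $h=\varepsilon/(6L_J(2+\ell))$. For each listed $c$, let the followers produce $\hat\sigma$ within $h$ of $s(c)$.

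Consider the minimizer of $J^L(\cdot,\hat\sigma)$ from Assumption 3. It satisfies (8) with $\chi=0$, $\gamma=\gamma_0$, and $k$ the least multiple of $\gamma_0$ that is at least $\gamma_0+(-\lambda_1)_+$. Indeed, if $\lambda_1\ge0$ then $k+\gamma_0=2\gamma_0\le\lambda_{r+1}$, and otherwise $k+\gamma_0<3\gamma_0-\lambda_1\le\lambda_{r+1}$.

The proof of Theorem 2 applies to $f=J^L(\cdot,\hat\sigma)$. Trying all positive multiples $k\le\bar\lambda+2\gamma_0$ of $\gamma_0$ therefore minimizes this function to within $\varepsilon/3$, using $O(\varepsilon^{-r/2})$ programs. This gives a number $\hat\Gamma(c)$ with

$$\Gamma(c,\hat\sigma)-\varepsilon/3\le\hat\Gamma(c)\le\Gamma(c,\hat\sigma).$$

A listed point within $h$ of $y^\diamond$ has $\hat\Gamma\le2L_J(2+\ell)h=\varepsilon/3$. Hence the listed point $\hat y$ with the smallest $\hat\Gamma$ satisfies

$$\Gamma(\hat y,s(\hat y))\le\tfrac23\varepsilon+2L_Jh\le\varepsilon.$$

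Multiplying the list size by $O(\varepsilon^{-r/2})$ gives the counts. □

## VI. Lower Bounds

Consider randomized algorithms that know all data except $\Phi$, and may query $(\Phi,\nabla\Phi)$ anywhere in $\mathbb R^p$. An algorithm may output a list. Its *cost* is the worst-case number of queries plus the length of the list.

In the games below, $\Phi$ is strictly convex, hence canonical in the sense of [1]. The leader's cost $f$ does not depend on $\sigma$. Thus $\chi=0$, and the SE and NE strategies of the leader coincide.

**Theorem 5:**

(1) Fix $a>1$. For every $m\ge2$ there is a family of games, each with a unique equilibrium strategy $y^\diamond$, such that $G^\diamond$ has eigenvalues $-2a,2,\dots,2$. On this family, listing with probability at least $1/2$ a point with $f<\min f+\varepsilon_0$, or a point within $1/2$ of $y^\diamond$, costs at least $c_1e^{c_0m}$. The positive constants $\varepsilon_0,c_0,c_1,D,C,\beta$ depend only on $a$.

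(2) For $r\ge1$ and $0<\varepsilon\le0.1$, there is a family satisfying Assumption 2 with $k=3$ and $\gamma=1/2$, and with $D,C,\beta$ depending only on $r$. On it, finding an $\varepsilon$-SE with probability at least $1/2$ costs at least $\frac12(96\varepsilon)^{-r/2}$.

In part (1), $\lambda_1+\lambda_{r+1}=2(1-a)$ for every $r\ge1$, which is arbitrarily close to zero.

*Proof:* (1) Let $\Omega_y$ be the ball of radius $2$ about the origin, and let $\Lambda(y)=(y,\|y\|^2,yy^T)$. Write $\xi=(w,t,Y)$, with $Y$ symmetric and measured in the Frobenius norm. Set

$$\theta=\frac{\min(a-1,1)}{10},\qquad\delta=\frac\theta a,\qquad\varrho=\frac\delta{3a},\qquad\varepsilon_0=\frac{\theta\varrho^2}{16}.$$

For $u\in\{\pm m^{-1/2}\}^m$, define

$$
\begin{aligned}
F_u&=t-a+2au^Tw-(1+a)u^TYu+\delta\Big(\sqrt{\varrho^2+\|\xi-\Lambda(u)\|^2}-\varrho\Big),\\
H&=\tfrac2\theta(t-1)^2+\theta\big(\|w\|^2+\|Y\|_F^2-3t+1\big)+\varepsilon_0,\\
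H_u&=H-2\varepsilon_0\varrho^{-4}\big(\varrho^2-\|w-u\|^2\big)_+^2,\\
\Phi_u&=\tfrac12(F_u+H_u)+\tfrac12\psi(F_u-H_u).
\end{aligned}
$$

Here $\psi(x)=|x|$ for $|x|\ge\varepsilon_0$, and $\psi(x)=(x^2+\varepsilon_0^2)/(2\varepsilon_0)$ otherwise. Thus $\Phi_u\ge\max(F_u,H_u)$. Wherever $|F_u-H_u|\ge\varepsilon_0$, the value and gradient of $\Phi_u$ are those of the larger function.

*Regularity.* The term subtracted from $H$ is $\theta$-smooth, so $H_u$ is strongly convex. The function $F_u$ is strictly convex. The outer operation defining $\Phi_u$ is convex and nondecreasing, and it commutes with adding a constant to both arguments. Hence $\Phi_u$ is strictly convex.

Both $F_u$ and $H_u$ are smooth, $F_u$ is Lipschitz, and $H_u$ grows quadratically, with constants depending only on $a$. So the set $\{|F_u-H_u|\le\varepsilon_0\}$ lies in a ball whose radius depends only on $a$. The smoothness constants of $\Phi_u$, and of $f$ on $\Omega_y$, therefore depend only on $a$.

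*The equilibrium.* At $\xi=\Lambda(y)$, the affine part of $F_u$ equals

$$\|y-u\|^2-(1+a)\big(u^T(y-u)\big)^2\ge-a\|y-u\|^2.$$

For $0<\|y-u\|\le\varrho$, the remaining part exceeds $\delta\|y-u\|^2/(3\varrho)=a\|y-u\|^2$, so $f(y)>0$. For $\|y-u\|>\varrho$,

$$f(y)\ge H(\Lambda(y))=(2/\theta+\theta)(\|y\|^2-1)^2+\varepsilon_0\ge\varepsilon_0.$$

At $\Lambda(u)$ we have $F_u=0$ and $H_u=-\varepsilon_0$. Thus $y^\diamond=u$, $\min f=0$, and $G^\diamond=2I-2(1+a)uu^T$.

*Uninformative queries.* Call $\xi$ *blind* if $|u^Tw|\le\delta\|w\|$ and $|u^TYu|\le\delta\|Y\|_F$. At a blind point, $\|w-u\|^2\ge1-\delta^2>1/4$, so $H_u=H$ nearby. Moreover,

$$F_u\le1-a+2|t-1|+3\theta(\|w\|+\|Y\|_F)+2\theta.$$

Using $3x\le x^2+9/4$, we get

$$H-\varepsilon_0-F_u\ge\tfrac2\theta(t-1)^2-3|t-1|+a-1-\tfrac{17}2\theta\ge a-1-10\theta\ge0.$$

A blind query therefore returns $(H,\nabla H)$. An output $y$ with $\Lambda(y)$ blind has $\|y-u\|>1/2$ and $f(y)\ge\varepsilon_0$.

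*Probability.* Draw $u$ uniformly. For a fixed unit vector $v$, Hoeffding's inequality gives $\Pr(|u^Tv|>\delta/2)\le2e^{-m\delta^2/8}$.

If $\|Y\|_F=1$, at most $4/\delta^2$ eigenvalues of $Y$ exceed $\delta/2$ in modulus, and their moduli sum to at most $2/\delta$. If $|u^Tv|\le\delta/2$ for the corresponding eigenvectors, then $|u^TYu|\le\delta$. So a fixed $\xi$ fails to be blind with probability at most $10\delta^{-2}e^{-m\delta^2/8}$.

Fix the algorithm's random choices and run it against $H$, within its budget. Its queries and outputs are then independent of $u$. If all are blind, its run against $\Phi_u$ is identical and fails. A union bound proves (1) with $c_0=\delta^2/8$ and $c_1=\delta^2/20$.

(2) Let $y=(z,z')\in[0,1]^r\times[-1,1]$, $\Lambda(y)=(y,\,2z'^2-\|z\|^2)$, and $\varrho^2=24\varepsilon$. For $u\in\big((2\varrho\mathbb Z)^r\cap[0,1]^r\big)\times\{0\}$, define

$$\Phi_u(w,t)=\|w\|^2+t+\frac{\varepsilon t^2}{(r+2)^2}-\frac{(\varrho^2-\|w-u\|^2)_+^2}{8\varrho^2}.$$

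The last term is $1$-smooth, so $\Phi_u$ is smooth and strictly convex. Throughout $\Omega_y$, the matrix $G$ is $\operatorname{diag}(-2I_r,4)$ times a factor in $[0.9,1.1]$, which gives (8).

We have $f(u)\le-2\varepsilon$, while $f\ge0$ outside the open ball of radius $\varrho$ about $u$. Queries with $w$ outside that ball return answers independent of $u$. These balls are disjoint, and there are at least $(96\varepsilon)^{-r/2}$ of them. The same union bound proves (2). □

## VII. Concluding Remarks

Positive definiteness of the canonical dual Hessian is the case $r=0$ of the condition $\lambda_1+\lambda_{r+1}>0$ at the equilibrium. For each fixed $r$ and fixed margins, this condition makes the SE computable with polynomially many convex programs. Past the threshold, a single negative eigenvalue can force exponential oracle cost. With a coupling margin, the same search locates the NE.

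For $r\ge1$, we select an $\varepsilon$-NE from the list only under Assumption 3. Sharpness is proved for $\chi=0$, and the boundary case $\lambda_1+\lambda_{r+1}=0$ remains open. The factor $q^{3rq}$ is very large, so the results are complexity bounds and make no claim of practical speed. Reducing this factor and treating several non-convex players are natural next problems.
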